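\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\pd}{\epsilon_{\mathrm{pd}}}
\newcommand{\dist}{\mathrm{dist}}

\title{Finite-Sample Stabilization via KCRL: A Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krasovskii-Constrained Reinforcement Learning (KCRL), due to Lale et al., fits a random Fourier feature model to an unknown nonlinear system and constrains the closed-loop Jacobian of that model. Its main guarantee is that $D=\tilde{\mathcal O}(\epsilon^{-3})$ features and $D^2$ samples give a stabilizing policy, where $\epsilon$ is the margin in the constraint. We give a short proof that includes the learning step, which the original argument imports from earlier work. We compare the fitted model with one sample mean, and then use one quadratic inequality to show that the true closed loop contracts. The proof also gives exponential convergence and needs only a weaker form of the excitation assumption.
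\end{abstract}

\section{Introduction}

A stability certificate computed on a learned model is useful only if it transfers to the true system. Lale, Shi, Qu, Azizzadenesheli, Wierman and Anandkumar~\cite{kcrl} introduced KCRL to make this transfer after finitely many interactions. Their main result, \cite[Theorem 4]{kcrl}, states how many random Fourier features (RFF) and how many samples suffice.

Their proof has a learning part and a control part. The learning part starts from two theorems of~\cite{mlpc}, on RFF approximation and least-squares estimation, and converts the resulting uniform error bound into a Jacobian bound. The control part consists of three theorems. The first treats the exact model through a Krasovskii Lyapunov function, Kowalewski's mean value theorem and LaSalle's invariance principle. The other two add the modeling error and the error from checking the constraint at finitely many states.

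\textbf{Contributions.} We shorten both parts, for the same algorithm and with the same rate.

(i) The control part becomes one inequality followed by the contraction principle (Theorem~\ref{thm:stab}). We expand around the true Jacobian. The quadratic error term then has a favorable sign, and the two errors can be treated together.

(ii) The learning part is proved directly (Proposition~\ref{prop:jac}). A uniform approximation theorem with rate $D^{-1/2}$ turns out to be unnecessary. That rate is needed only at the data, where it is the variance formula for a sample mean. Elsewhere the rate $D^{-1/3}$ for derivatives is enough, and it follows from a moment bound. The only tail inequality used is Markov's, and there is no covering argument.

Theorem~\ref{thm:main} combines the two parts. We use no result of~\cite{kcrl} or~\cite{mlpc}.

\section{Related Work}

\textit{Model-based RL.} The algorithm, the theorem and the balancing of the finite-difference step are from~\cite{kcrl}, which builds on~\cite{mlpc}. Our numbering and comparisons refer to the arXiv text of~\cite{kcrl}. We know of no shorter published proof.

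\textit{Control Theory.} It is classical that a Jacobian inequality of the KCRL type gives contraction; see Lohmiller and Slotine~\cite{ls} and the discrete-time Demidovich condition of Tran, R\"uffer and Kellett~\cite[Theorem 14]{trk}. The connection is noted in~\cite{kcrl}. The second half of the proof of Theorem~\ref{thm:stab} is this classical argument.

\textit{Random Features.} Approximation by sampling an integral representation is Maurey's method, applied to networks by Barron~\cite{barron} and to random features by Rahimi and Recht~\cite{rr08}. Neufeld and Schmocker~\cite{ns} obtain Sobolev rates from Rademacher averages, and our estimate~\eqref{eq:sym} is an instance of that technique. Related $H^1$ bounds appear in~\cite{clz}. Regularized approximation by random features is studied by Bach~\cite{bach}, and uniform ridge leverage scores such as~\eqref{eq:lev} are used in~\cite{bgg}. Raising confidence through independent blocks is a standard device. Our contribution is the way these tools are combined.

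\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $M\succ0$, let $|v|_M^2=v^\top Mv$.

\subsection{Control Problem and Stability}

The system is $x_{t+1}=F(\phi_t)$, where $\phi_t=(x_t,u_t)\in\R^n\times\R^p=\R^d$ and $F$ is unknown. A policy $u=g_\theta(x)$ gives a closed-loop map $T_\theta$ with Jacobian $G$:
\[
T_\theta(x)=F(x,g_\theta(x)),\qquad
G(x,\theta)=J_F(x,g_\theta(x))\begin{bmatrix}I\\ \partial g_\theta/\partial x\end{bmatrix}.
\]
Let $S_e$ be the set of fixed points of $T_\theta$ in the state space.

\begin{definition}[Asymptotically stable set, as in \cite{kcrl}]\label{def}
The closed loop is asymptotically stable around $S_e$ if there is $r>0$ such that $\dist(x_0,S_e)\le r$ implies $\dist(x_t,S_e)\to0$.
\end{definition}

\subsection{System Dynamics and RFF}

Each coordinate $F_i$ lies in the reproducing kernel Hilbert space (RKHS) of a known, infinitely smooth kernel $\kappa$. As the RFF construction~\cite{rr07} requires, $\kappa$ is shift invariant and normalized by $\kappa(\phi,\phi)=1$. Thus
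\[
\kappa(\phi,\phi')=\E\,\psi_\xi(\phi)\psi_\xi(\phi'),\qquad
\psi_\xi(\phi)=\sqrt2\cos(\omega^\top\phi+b),\qquad \xi=(\omega,b),
\]
where $\omega$ has the spectral distribution of $\kappa$, and $b$ is independent and uniform on $[0,2\pi]$. The characteristic function of $\omega$ is smooth, so all its moments are finite.

The RKHS consists of the functions $\E[\alpha(\xi)\psi_\xi]$ with $\alpha\in L^2$, and its norm is the least $L^2$ norm of such an $\alpha$ \cite[Theorem 4.21]{sc}. Hence there is an $\R^n$-valued $a$ with
\begin{equation}\label{eq:rep}
F(\phi)=\E[a(\xi)\psi_\xi(\phi)],\qquad \E|a(\xi)|^2=R^2:=\sum\nolimits_i\|F_i\|_\kappa^2 .
\end{equation}
By Cauchy--Schwarz, $|F|\le R$ everywhere. For independent copies $\xi_1,\dots,\xi_D$ of $\xi$, the feature vector is $z=D^{-1/2}(\psi_{\xi_1},\dots,\psi_{\xi_D})^\top$. It satisfies $|z|^2\le2$.

\section{KCRL Framework}

The theorem concerns the policy produced by the first epoch of KCRL, which we now recall.

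\subsection{Model Learning}

A given initial controller generates $\phi_0,\dots,\phi_{\tau-1}$. It does not use the features, so these data are independent of them. For a fixed $\lambda>0$, the learned model is $\hat F=\hat W^\top z$, where $\hat W\in\R^{D\times n}$ minimizes
\[
L(W)=\lambda\|W\|_F^2+\sum_{t<\tau}|F(\phi_t)-W^\top z(\phi_t)|^2 .
\]
Put $V=\lambda I+\sum_{t<\tau}z(\phi_t)z(\phi_t)^\top$. For a function $f$ on $\R^d$, let $\Delta_sf(\phi)$ be the matrix whose $j$th column is $(f(\phi+se_j)-f(\phi-se_j))/2s$. The estimate $\hat G$ is obtained from $G$ by replacing $J_F$ with $\Delta_s\hat F$.

\subsection{Stable Policy Design}

KCRL minimizes a control cost subject to
\begin{equation}\label{eq:exact}
\hat G(x,\theta)^\top M\hat G(x,\theta)-M\preceq-\epsilon I\qquad\text{for all }x\in\R^n .
\end{equation}
We allow equality, which only enlarges the feasible set. The implementation works on a compact state space $\X$. It uses a finite batch $\B\subset\X$ that has a point within distance $h$ of each $x\in\X$, and it adds a margin $\pd$:
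\begin{equation}\label{eq:batch}
c(\theta):=\max_{y\in\B}\lambda_{\max}\big(\hat G(y,\theta)^\top M\hat G(y,\theta)-M\big)+\epsilon+\pd\le0 .
\end{equation}

\textbf{Primal-Dual Approach.} The constraint function $c$ is continuous, and its multiplier is updated by $\mu_{j+1}=\max\{0,\mu_j+\eta_2c(\theta_j)\}$ with $\eta_2>0$. If the iteration converges, then $\eta_2c(\theta_j)\le\mu_{j+1}-\mu_j\to0$, so the limit satisfies~\eqref{eq:batch}. We will treat every policy satisfying~\eqref{eq:exact} or~\eqref{eq:batch}. As in~\cite{kcrl}, the guarantee is about a solution once it is found; it does not assert that the optimizer finds one.

\section{Main Result: Finite-Sample Stability Guarantee}

We take the assumptions from~\cite{kcrl}.

\begin{assumption}[Excitation]\label{a:pe}
For a constant $\sigma>0$, we have $\sum_{t<\tau}z(\phi_t)z(\phi_t)^\top\succeq\sigma\tau I$. Also $|\phi_t|\le\Gamma$.
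\end{assumption}

\begin{assumption}[Stability margin]\label{a:margin}
There are $M\succ0$ and $\bar\epsilon>0$ such that some policy satisfies $G^\top MG-M\prec-\bar\epsilon I$.
\end{assumption}

\begin{assumption}[Regularity]\label{a:reg}
The policies are $C^1$, with $\|\partial g_\theta/\partial x\|\le L_u$, and $\|J_F\|\le L_F$. On $\X$, we have $|(x,g_\theta(x))|\le\Gamma$, and $\hat G(\cdot,\theta)$ is $M_G$-Lipschitz.
\end{assumption}

The conditions on $\X$ are those of \cite[Theorem 3]{kcrl}, which their Theorem 4 inherits. Their Hessian bound is not needed. Fix any $\bar G\ge(1+L_u)L_F$; the choice in~\cite{kcrl} is one such number. Set
\[
\pd=2\bar G\|M\|M_Gh,\qquad \epsilon=\bar\epsilon-\pd,\qquad
K=2\bar G\|M\|(1+L_u)+\|M\|(1+L_u)^2 ,
\]
and suppose that the batch is fine enough that $\epsilon>0$. Assumption~\ref{a:margin} gives $\epsilon<\|M\|\le K$.

Let $B_R=\{x\in\R^n:|x|\le R\}$. Let $\Phi_0\subset\R^d$ be the closed ball about $0$ of radius $\Gamma+(1+L_u)(\Gamma+R)$, and let $\Phi$ be the concentric ball with radius larger by one. By Assumption~\ref{a:reg}, $(x,g_\theta(x))\in\Phi_0$ for all $x\in\X\cup B_R$. We use Assumption~\ref{a:pe} only through the bound
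\begin{equation}\label{eq:lev}
z(\phi)^\top V^{-1}z(\phi)\le\Lambda/\tau\qquad\text{for all }\phi\in\Phi,
\end{equation}
where $\Lambda\ge1$. Since $|z|^2\le2$, the assumption implies this bound with $\Lambda=2/\sigma$.

Below, $C$ denotes constants that depend only on $\kappa,R,\lambda,n,d$ and the radius of $\Phi$. Some hypotheses involve the random features. A statement ``with probability $1-\delta$'' means that the hypotheses imply the conclusion outside an event of probability at most $\delta$.

We begin with the deterministic part.

\begin{theorem}[Stability from an Accurate Jacobian]\label{thm:stab}
Suppose that $\|\Delta_s\hat F-J_F\|\le\epsilon/(2K)$ on $\Phi_0$.
\begin{enumerate}
\item[(a)] If $\theta$ satisfies~\eqref{eq:exact}, then $T_\theta$ has exactly one fixed point in $\R^n$, and every trajectory converges to it exponentially.
\item[(b)] If $\theta$ satisfies~\eqref{eq:batch}, or satisfies~\eqref{eq:exact} on $\X$ only, then the closed loop is asymptotically stable around $S_e=\{x\in\X:T_\theta(x)=x\}$, with an exponential rate. If $\X$ is convex and invariant, then $S_e$ is one point and it attracts all of $\X$.
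\end{enumerate}
\end{theorem}

\begin{proof}
We omit $\theta$. Under~\eqref{eq:exact}, take $y=x$, with $x\in B_R$ in (a) and $x\in\X$ in (b). Under~\eqref{eq:batch}, take $x\in\X$ and $y\in\B$ with $|x-y|\le h$. In each case,
\[
\|G(x)\|\le\bar G,\qquad \|G(x)-\hat G(y)\|\le(1+L_u)\frac{\epsilon}{2K}+M_G|x-y| .
\]
Any vectors $w,w'$ satisfy $|w|_M^2\le|w'|_M^2+2w^\top M(w-w')$, since the two sides differ by $|w-w'|_M^2$. Taking $w=G(x)v$ and $w'=\hat G(y)v$, and then using the constraint at $y$, gives
\[
|G(x)v|_M^2\le|\hat G(y)v|_M^2+\Big(\frac\epsilon2+2\bar G\|M\|M_G|x-y|\Big)|v|^2
\le|v|_M^2-\frac\epsilon2|v|^2 .
\]
So the operator norm of $G(x)$ for $|\cdot|_M$ is at most $q=(1-\epsilon/(2\|M\|))^{1/2}<1$.

In (a), integration along segments shows that $T$ is a $q$-contraction on $B_R$. Since $|F|\le R$, it maps all of $\R^n$ into $B_R$. Banach's fixed point theorem gives the claim. The same argument applies in (b) to a convex invariant $\X$.

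For general $\X$, fix $q'\in(q,1)$. By continuity and compactness, the same operator norm is at most $q'$ within some $M$-distance $r>0$ of $\X$. Hence $|T(x)-x_e|_M\le q'|x-x_e|_M$ whenever $x_e\in S_e$ and $|x-x_e|_M\le r$. Iterating gives Definition~\ref{def}.
\end{proof}

Next we show that the learned Jacobian is accurate.

\begin{proposition}[Jacobian Error]\label{prop:jac}
Let $1\le k\le D\le\tau$ be integers, let $0<s\le1$, and assume~\eqref{eq:lev}. With probability $1-2^{-k}$,
\[
\sup_{\Phi_0}\|\Delta_s\hat F-J_F\|\le C\left(\frac1s\sqrt{\frac{\Lambda k}{D}}+\Big(\frac kD\Big)^{1/3}+s^2\right).
\]
\end{proposition}

\begin{proof}
Condition on the data. Choose $k$ disjoint blocks of $N=\lfloor D/k\rfloor\ge D/(2k)$ feature indices. For one block $S$, consider the sample mean
\[
\bar F=\frac1N\sum_{j\in S}Y_j,\qquad Y_j=a(\xi_j)\psi_{\xi_j}.
\]
Then $\bar F=W^\top z$, where row $j$ of $W$ is $\sqrt D\,a(\xi_j)^\top/N$ for $j\in S$ and zero otherwise. By~\eqref{eq:rep}, $\E\|W\|_F^2=DR^2/N$, and $\bar F(\phi_t)$ has mean $F(\phi_t)$ and total variance at most $2R^2/N$. Therefore
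\begin{equation}\label{eq:var}
\E L(W)\le(\lambda D+2\tau)R^2/N\le C\tau/N .
\end{equation}

Fix an integer $m>d/2+3$. Let $H$ be the Hilbert space of functions on $\Phi$ with square-integrable derivatives up to order $m$. Sobolev's embedding gives $\|f\|_{C^3(\Phi)}\le C\|f\|_H$. Since $\|\psi_\xi\|_H\le C(1+|\omega|)^m$, H\"older's inequality gives
\[
\E\|Y_j\|_H^{3/2}\le(\E|a|^2)^{3/4}\,(\E\|\psi_\xi\|_H^6)^{1/4}\le C .
\]
In particular $\E Y_j=F$ in $H$, and $\|F\|_H\le C$. With independent uniform signs $\zeta_j$,
\begin{equation}\label{eq:sym}
\begin{aligned}
\E\|\bar F-F\|_H&\le\frac2N\E\Big\|\sum_{j\in S}\zeta_jY_j\Big\|_H
\le\frac2N\E\Big(\sum_{j\in S}\|Y_j\|_H^2\Big)^{1/2}\\
&\le\frac2N\Big(\sum_{j\in S}\E\|Y_j\|_H^{3/2}\Big)^{2/3}\le CN^{-1/3}.
\end{aligned}
\end{equation}
The first step is the usual symmetrization by an independent copy. The second uses orthogonality of the signs. The third uses $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^{3/2}}$ and Jensen's inequality.

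By Markov's inequality, with probability at least $1/2$ both $L(W)$ and $\|\bar F-F\|_H$ are at most four times the bounds in~\eqref{eq:var} and~\eqref{eq:sym}. The blocks are independent, so with probability at least $1-2^{-k}$ some block has this property. Fix such a block. This choice is made only in the analysis and does not affect $\hat F$.

The quadratic $L$ is minimized at $\hat W$, so $\|V^{1/2}(W-\hat W)\|_F^2=L(W)-L(\hat W)\le L(W)$. Cauchy--Schwarz and~\eqref{eq:lev} give
\[
|\hat F(\phi)-\bar F(\phi)|^2\le L(W)\,z(\phi)^\top V^{-1}z(\phi)\le C\Lambda/N\qquad(\phi\in\Phi).
\]
On $\Phi_0$, write
\[
\Delta_s\hat F-J_F=\Delta_s(\hat F-\bar F)+\Delta_s(\bar F-F)+(\Delta_sF-J_F).
\]
The first term has norm at most $Cs^{-1}\sqrt{\Lambda/N}$ by the preceding bound. The second has norm at most $C\|\bar F-F\|_{C^1(\Phi)}\le CN^{-1/3}$. The third has norm at most $Cs^2\|F\|_{C^3(\Phi)}\le Cs^2$ by Taylor's formula.
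\end{proof}

The sample complexity follows by substitution.

\begin{theorem}[Finite-Sample Stabilization; {\cite[Theorem 4]{kcrl}}]\label{thm:main}
Suppose that Assumptions~\ref{a:pe}--\ref{a:reg} hold and $\epsilon=\bar\epsilon-\pd>0$. Put $\Lambda=2/\sigma$, and for $0<\delta<1$ let $k=\lceil\log_2(1/\delta)\rceil$. Run KCRL with
\begin{equation}\label{eq:D}
D\ge C(\Lambda k)^{3/2}\left(\frac{2\bar G\|M\|(1+L_u)+\|M\|(1+L_u)^2}{\bar\epsilon-\pd}\right)^3
\end{equation}
features, $\tau=D^2$ samples and step $s=D^{-1/6}$. With probability $1-\delta$, conclusions (a) and (b) of Theorem~\ref{thm:stab} hold for all $\theta$. In particular, every solution of the constrained problem, and every limit of the primal-dual iteration, makes the true closed loop asymptotically stable around $S_e$.

The same holds for any $\tau\ge D$, and with Assumption~\ref{a:pe} replaced by~\eqref{eq:lev} for any $\Lambda\ge1$.
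\end{theorem}

\begin{proof}
Since $K>\epsilon$, taking $C\ge1$ in~\eqref{eq:D} ensures $D\ge k$. For $s=D^{-1/6}$, each of the three terms in Proposition~\ref{prop:jac} is at most $\sqrt{\Lambda k}\,D^{-1/3}$. If the constant in~\eqref{eq:D} is large enough, the Jacobian error is therefore at most $\epsilon/(2K)$. Theorem~\ref{thm:stab} applies.
\end{proof}

\begin{remark}
For $\tau=D^2$, the step prescribed in~\cite{kcrl} is $D^{-1/6}$ up to logarithmic factors. By Proposition~\ref{prop:jac}, changing $s$ by a factor in $[1/\ell,\ell]$ costs at most a factor $\ell^6$ in~\eqref{eq:D}. So those choices are covered as well.
\end{remark}

\begin{remark}\label{rem:pe}
The $\tilde{\mathcal O}$ notation of~\cite{kcrl} does not display the excitation constant $\sigma$. With that convention, \eqref{eq:D} is exactly the bound $D=\tilde{\mathcal O}((K/\epsilon)^3)$ stated there. The convention has a limitation: taking traces in Assumption~\ref{a:pe} gives $\sigma\le2/D$, so a fixed $\sigma$ is incompatible with arbitrarily large $D$. This is why we display $\Lambda$ and prove the theorem under the weaker condition~\eqref{eq:lev}. Appendix~\ref{app} shows that~\eqref{eq:lev} can hold with $\Lambda=D^{o(1)}$, in which case~\eqref{eq:D} is satisfied for all large $D$.
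\end{remark}

\section{Conclusions and Future Work}

The KCRL guarantee follows from two moment bounds for one sample mean, the optimality of the least-squares fit, and the contraction principle. Two questions lie beyond the theorem. One is to design exploration that ensures~\eqref{eq:lev} for a given plant. The other is to extend the argument to later epochs, where the data depend on the features and~\eqref{eq:var} no longer applies as written.

\appendix
\section{An Example for the Excitation Condition}\label{app}

This appendix supports Remark~\ref{rem:pe}. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
Let $\kappa$ be Gaussian, let $\tau=D^2$, and let the samples lie in $\Phi$. Fix a closed ball $Q\subset\Phi$ of positive radius and a constant $c_0>0$. Suppose that every point of $Q$ is within distance $(\log D)^{-2}$ of at least $c_0\tau(\log D)^{-2d}$ samples lying in $Q$. Then, for large $D$ and with probability at least $1-1/D$, condition~\eqref{eq:lev} holds with $\Lambda=D^{o(1)}$.
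\end{proposition}

A regular grid in $Q$ is one such sample.

\begin{proof}
Constants here may also depend on $Q$ and $c_0$. With probability at least $1-1/D$, all frequencies satisfy $|\omega_j|\le C\sqrt{\log D}$. Let $f=w^\top z$ with $w\in\R^D$. Put $r=\lceil3\log D/\log\log D\rceil$, and let $P$ be the Taylor polynomial of $f$ at $0$ of degree $r-1$. For large $D$,
\[
\max_\Phi|f-P|\le\sqrt2\,|w|\,\frac{(C\sqrt{\log D})^r}{r!}=|w|D^{-3/2+o(1)}\le|w|/D .
\]

The Markov--Kellogg inequality~\cite{kellogg} gives $\max_Q|\nabla P|\le Cr^2\max_Q|P|$. Since $r=o(\log D)$, we have $|P|\ge\frac12\max_Q|P|$ at all points of $Q$ within $(\log D)^{-2}$ of a maximizer. Writing $\|P\|_\tau^2=\tau^{-1}\sum_tP(\phi_t)^2$, we get $\max_Q|P|\le C(\log D)^d\|P\|_\tau$.

By Chebyshev's growth bound, a univariate polynomial of degree at most $r$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^r$ at $|t|\ge1$. Applied on lines through the center of $Q$, this gives $\max_\Phi|P|\le C^r\max_Q|P|$, and $C^r=D^{o(1)}$. Combining the three bounds,
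\[
\max_\Phi|f|^2\le D^{o(1)}\big(\|f\|_\tau^2+\lambda|w|^2/D^2\big)=D^{o(1)}\,w^\top Vw/\tau
\]
uniformly in $w$. Taking $w=V^{-1}z(\phi)$ gives~\eqref{eq:lev}.
\end{proof}

\end{document}
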